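# Log-concavity after smoothing, and a polynomial time sampler for smooth log-concave weights on polymatroid bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer points in the base polytope of a polymatroid of rank $K$ on $n$ elements, weighted by $e^{\nu}$ for an M-concave function $\nu$, such as a separable concave function. We prove that the convolution of these weights with a Gaussian of width $\sigma\ge n$ is within a factor $\exp(O(n^6\ln^2\sigma/\sigma^2))$ of a log-concave function on $\mathbb R^n$. The bound depends on neither $K$ nor $\nu$. We deduce an approximate sampler and a randomized approximation scheme for the weights $e^{\nu-V}$, where $V$ is any convex function whose gradient is Lipschitz with constant $c/(n^7\ln^2n)$, for an absolute constant $c>0$. Given oracles for $\nu$ and $V$, the running time is polynomial in $n$, $\ln K$, the logarithm of the magnitude of the data, and the inverse error. With Lipschitz constant $n^{-1+\eta}$ for any fixed $\eta>0$, the approximation problem is NP-hard.

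## 1 Introduction

There are two general theories of sampling under a concavity assumption. The first treats log-concave functions on convex bodies. It applies to integer points when sums can be replaced by integrals, which requires a slowly varying function and a body that is wide in every direction [2, 11, 16]. The second treats bases of matroids [1, 6]. There the body is thin and its volume says little about its integer points, but the weights must have a special algebraic form.

Kijima and Matsui [17] showed that a two-coordinate chain mixes in $O(n^2\ln(K\varepsilon^{-1}))$ steps for every logarithmic separable concave distribution on a discrete simplex of side $K$. They proposed two extensions: general log-concave weights, and base polytopes of polymatroids. These belong to the two different theories.

Much is now known about polymatroids. Anari, Liu, Oveis Gharan and Vinzant [1] settled the case of matroids. Kleer [18] and Chen and Wang [9] sample from polymatroids when the generating polynomial is strongly log-concave. Chen and Liu [8] treat weighted intersections of two polymatroids by encoding the coordinates in unary. A preprint of OpenAI [22] approximately counts the common integer bases of two polymatroids, without weights, when the capacities are in binary. To our knowledge, none of these methods admits a general convex potential, whose steep and flat directions may be unrelated to the polymatroid.

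We treat the two extensions together. Our weights are $e^{\nu(x)-V(x)}$. The function $\nu$ is M-concave and may change arbitrarily fast. It may confine some coordinates to the bases of a matroid while others range over exponentially many values. The function $V$ is convex and has no combinatorial structure. Its curvature must be inverse polynomial in $n$, but its gradient and condition number are unrestricted. We also show that an inverse polynomial bound on the curvature is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The sampler rests on a structural theorem: after Gaussian smoothing at a width polynomial in $n$ alone, $e^\nu$ is log-concave up to a factor close to one. Approximate log-concavity of related counting functions was proved by Barvinok [4] and by Brändén, Leake and Pak [7], with factors exponential in the dimension. Such factors are too large for random walk algorithms. Other forms of discrete log-concavity appear in [12] and, for totally unimodular polytopes, in [19].

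The proof has two parts. At short distances, the Lorentzian polynomials of Brändén and Huh [6] bound the Hessian of the smoothed function up to a small error. That error cannot be integrated over distances of order $K$. At long distances, we show that one exchange works simultaneously for all pairs of points in two large neighborhoods. This shortens a long segment at almost no cost.

## 2 Preliminaries and Results

### 2.1 M-concave Function with a Convex Potential

Let $n\ge2$ and $K\ge1$ be integers, and put $\Xi=\{x\in\mathbb Z_+^n\mid\sum_i x_i=K\}$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute.

A function $\nu:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ with nonempty domain $B=\{x\mid\nu(x)>-\infty\}$ is *M-concave* if, for all $x,x'\in B$ and every $i$ with $x_i>x'_i$, there is a $j$ with $x_j<x'_j$ and
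$$\nu(x)+\nu(x')\le\nu(x-e_i+e_j)+\nu(x'+e_i-e_j).\tag{1}$$
For instance, $B$ may be the set of integer bases of a polymatroid and $\nu(x)=\sum_i\ln f_i(x_i)$ on $B$, where each $f_i$ is positive and log-concave. The case $B=\Xi$ is the setting of [17].

We use three standard facts [21, Chapters 4, 6 and 10].

- **(M1)** M-concavity is preserved by translation, by $x\mapsto-x$, by adding a separable concave function, and by restriction to a box that meets the domain. It is also preserved by supremal convolution, provided the supremum is never $+\infty$.
- **(M2)** Every point in the convex hull of the maximizers of an M-concave function is at $\ell_\infty$ distance less than 1 from a maximizer.
- **(M3)** If $B\subseteq\Xi$, a maximizer can be found from an evaluation oracle and one point of $B$ in time polynomial in $n$ and $\ln K$.

From now on $\nu$ is M-concave and $B\subseteq\Xi$. A convex function $V:\mathbb R^n\to\mathbb R$ is *$\beta$-smooth* if it is differentiable and $\nabla V$ is $\beta$-Lipschitz. The target distribution is
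$$\pi(x)=\frac1C\,e^{\nu(x)-V(x)},\qquad C=\sum_{x\in B}e^{\nu(x)-V(x)}.\tag{2}$$

**Example 1** (Convex side constraints). Let $Q$ be a nonempty closed convex set onto which we can project, such as a system of budget constraints. Take $\nu=0$ on $B$ and $V(x)=\frac\beta2\operatorname{dist}(x,Q)^2$, which is $\beta$-smooth. Since $|B|\le(K+1)^n$,
$$|B\cap Q|\le C\le|\{x\in B\mid\operatorname{dist}(x,Q)\le\rho\}|+\varepsilon,\qquad \rho^2=\frac2\beta\ln\frac{(K+1)^n}{\varepsilon}.$$
Thus $C$ counts the bases in $Q$ up to a margin that grows only like $\sqrt{\ln K}$.

**Example 2** (Portfolios in whole lots). Divide $K$ lots among $n$ assets, subject to polymatroid limits and with prior weight $e^\nu$. Given price relatives $a_1,\dots,a_T\in[1,\kappa]^n$, the universal portfolio averages $x$ under (2) with $V(x)=-\sum_t\ln(a_t\cdot x)$. For $s<K$, replace $-\ln s$ by its quadratic Taylor polynomial at $K$. This leaves $V$ unchanged on $\Xi$ and makes it $(Tn\kappa^2/K^2)$-smooth. Our sampler therefore applies once $K/(\kappa\sqrt T)$ exceeds a fixed polynomial in $n$, however tight the limits on individual assets are.

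### 2.2 Main results

For $\sigma>0$ and $y\in\mathbb R^n$ define
$$Z(y)=\sum_{x\in B}\exp\Big(\nu(x)-\frac{|x-y|^2}{2\sigma^2}\Big),\qquad F(y)=\ln Z(y).\tag{3}$$

**Theorem 2.1** *There is an absolute constant $c_1$ such that, for every M-concave $\nu$ with $B\subseteq\Xi$ and every $\sigma\ge n$, some concave function $\widehat F:\mathbb R^n\to\mathbb R$ satisfies*
$$F\le\widehat F\le F+c_1\,\frac{n^6\ln^2\sigma}{\sigma^2}.$$

No such statement holds for the integer points of general polytopes. A segment of the line $x_1=Lx_2$ in the plane already needs a width that grows with $L$.

For the algorithm, we are given an evaluation oracle for $\nu$, a point of $B$, and oracles for $V$ and $\nabla V$. We are also given $H\ge2$ that bounds $|V(0)|$, $|\nabla V(0)|$ and $\max_B|\nu|$. Time counts oracle calls and operations on real numbers, including $\exp$, $\ln$ and the generation of uniform random numbers.

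**Theorem 2.2** *There is an absolute constant $c_2>0$ with the following property. Let $\nu$ be M-concave with $B\subseteq\Xi$, and let $V$ be convex and $\beta$-smooth with*
$$\beta\le\frac{c_2}{n^7\ln^2n}.$$
*For $0<\varepsilon<1$, each of the following can be done in time polynomial in $n$, $\ln K$, $\ln H$ and $\varepsilon^{-1}$:*

1. *generate a point of $B$ whose law is within total variation distance $\varepsilon$ of $\pi$;*
2. *estimate $C$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

Theorem 2.1 is proved in Section 3 and Theorem 2.2 in Section 4. Section 4.4 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent 7 cannot be replaced by any number less than 1.

## 3 Log-concavity after Smoothing

Assume $\sigma\ge n$. Let $\mu_y$ be the distribution on $B$ proportional to the summands of (3). Its mean is
$$\bar x(y)=y+\sigma^2\nabla F(y).\tag{4}$$

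### 3.1 Short Distances

For a homogeneous polynomial $f=\sum_\alpha c_\alpha w^\alpha$ with nonnegative coefficients, put $N(f)=\sum_\alpha c_\alpha w^\alpha/\alpha!$. We need only the following properties of Lorentzian polynomials.

**Theorem 3.1** (Brändén and Huh [6])

1. *If $\alpha\mapsto\ln c_\alpha$ is M-concave, then $N(f)$ is Lorentzian.*
2. *If $N(f)$ and $N(g)$ are Lorentzian, then so is $N(fg)$.*
3. *If $N(f)$ is Lorentzian of degree $d\ge2$ and $\gamma$ is an exponent vector of degree $d-2$, then the matrix $(c_{\gamma+e_a+e_b})_{a,b}$ has at most one positive eigenvalue.*
4. *Lorentzian polynomials are strongly log-concave in the sense of [1].*

Define the forward and backward difference matrices by
$$D^{\pm}_{ij}(y)=F\big(y\pm(e_i+e_j)\big)-F(y\pm e_i)-F(y\pm e_j)+F(y).$$

**Lemma 3.2** *For every $y\in\mathbb R^n$, both $D^+(y)$ and $D^-(y)$ are negative semidefinite.*

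**Proof:** Put $\ell=K+2$ and consider, in the variables $w_0,w_1,\dots,w_n$, the product
$$f=\Big(\sum_{x\in B}e^{\nu(x)}w_1^{x_1}\cdots w_n^{x_n}\Big)\prod_{i=1}^n\ \sum_{k=-\ell}^{\ell}e^{-(k+y_i)^2/(2\sigma^2)}\,w_i^{\ell+k}w_0^{\ell-k}.$$
Each factor satisfies the hypothesis of Theorem 3.1(1), so $N(f)$ is Lorentzian by part (2). For $z\in\{0,1,2\}^n$, the monomial of $f$ with exponents $\ell+z_i$ in $w_1,\dots,w_n$ has coefficient $Z(y+z)$.

Write $e_0=0\in\mathbb R^n$. By part (3), the matrix $(Z(y+e_a+e_b))_{0\le a,b\le n}$ has at most one positive eigenvalue. The Schur complement of its positive entry $Z(y)$ is therefore negative semidefinite. Equivalently,
$$A_{ij}=1-\frac{Z(y)Z(y+e_i+e_j)}{Z(y+e_i)Z(y+e_j)}$$
defines a positive semidefinite matrix. Its diagonal entries are less than 1, so $|A_{ij}|<1$. As in Bapat [3], we expand
$$D^+_{ij}(y)=\ln(1-A_{ij})=-\sum_{k\ge1}\frac{(A_{ij})^k}{k}.$$
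Entrywise powers of $A$ are positive semidefinite by the Schur product theorem. This proves the claim for $D^+$. Applying it to $x\mapsto\nu(K\mathbf 1-x)$ gives the claim for $D^-$. □

**Lemma 3.3** *For all $y,h\in\mathbb R^n$, every index $i$ and every $t\ge0$,*
$$\mu_y\big(|x_i-\bar x_i(y)|\ge t\big)\le3e^{-t^2/(4\sigma^2)},\tag{5}$$
$$h^{\mathsf T}\nabla^2F(y)\,h\le O\big(\|h\|_1^2/\sigma^4\big).\tag{6}$$

**Proof:** The diagonal of $D^+$ is nonpositive, so $k\mapsto F(y+ke_i)$ is concave on $\mathbb Z$. With $\xi=x_i-\bar x_i(y)$ and an integer $k$, we get
$$\mathrm E\big[e^{k\xi/\sigma^2}\big]\,\mathrm E\big[e^{-k\xi/\sigma^2}\big]=e^{k^2/\sigma^2}\,\frac{Z(y+ke_i)Z(y-ke_i)}{Z(y)^2}\le e^{k^2/\sigma^2}.$$
Both factors on the left are at least 1 by Jensen's inequality, so both are at most $e^{k^2/\sigma^2}$. Let $k\ge0$ be an integer nearest to $t/2$. Markov's inequality bounds the probability in (5) by
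$$2e^{(k^2-kt)/\sigma^2}\le2e^{(1-t^2)/(4\sigma^2)},$$
which proves (5).

Each fourth partial derivative of $F$ is $\sigma^{-8}$ times a joint cumulant of four coordinates under $\mu_y$. By (5) and Hölder's inequality it is $O(\sigma^{-4})$, uniformly in $y$. Now
$$D^\pm_{ij}(y)=\int_0^1\!\!\int_0^1\partial_i\partial_jF\big(y\pm(se_i+te_j)\big)\,ds\,dt.$$
When we add the two signs, the first order terms of the Taylor expansion cancel. Hence
$$D^+_{ij}(y)+D^-_{ij}(y)=2\,\partial_i\partial_jF(y)+O(\sigma^{-4}).$$
Multiply by $h_ih_j$, sum over $i$ and $j$, and apply Lemma 3.2 to obtain (6). □

### 3.2 Long Distances

The index $j$ in (1) depends on the pair $(x,x')$. The next lemma shows that one $j$ serves two whole neighborhoods if they are far enough apart. Its pigeonhole step follows the proof of the proximity theorem for M-convex minimization [21, Chapter 6].

**Lemma 3.4** *Let $a,b\in B$, let $s$ be a positive integer, and suppose $a_i-b_i>2(n-1)s$. Then there is an index $j$ with $b_j-a_j>2s$ such that $r=e_i-e_j$ satisfies*
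$$\nu(x)+\nu(x')\le\nu(x-r)+\nu(x'+r)\tag{7}$$
*for all $x,x'\in B$ with $\|x-a\|_1\le2s$ and $\|x'-b\|_1\le2s$.*

**Proof:** We first remove the value $-\infty$. On the integer hyperplane $\sum_kx_k=K$, put
$$\nu_L(x)=\max_{z\in B}\{\nu(z)-L\|x-z\|_1\},\qquad L>\max_B\nu-\min_B\nu.$$
This function is M-concave by (M1). It equals $\nu$ on $B$ and is at most $\max_B\nu-2L$ outside $B$. If (7) holds for $\nu_L$ and $x,x'\in B$, then $x-r$ and $x'+r$ must lie in $B$, so (7) holds for $\nu$. We may thus assume that $\nu$ is finite on the whole hyperplane.

Fix $j\ne i$ for the moment, and put $r=e_i-e_j$ and $\Delta(z)=\nu(z)-\nu(z-r)$. For every $k$,
$$\Delta(z+e_k-e_j)\le\Delta(z),\qquad\Delta(z+e_i-e_k)\le\Delta(z).\tag{8}$$
For the first inequality, with $k\ne j$, apply (1) to the pair $(z+e_k-e_j,\ z-r)$ and the index $k$. The only possible partner is $j$. For the second, with $k\ne i$, apply (1) to $(z-r,\ z+e_i-e_k)$ and the index $k$. The only possible partner is $i$. The remaining cases are trivial.

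Let $\mathcal C_j$ consist of the nonnegative integer combinations of the vectors $e_k-e_j$ and $e_i-e_k$. By (8), adding an element of $\mathcal C_j$ does not increase $\Delta$. Moreover,
$$u+sr\in\mathcal C_j\quad\text{if } u\in\mathbb Z^n,\ \textstyle\sum_ku_k=0,\ \|u\|_1\le2s.\tag{9}$$
Indeed, $u$ is a sum of at most $s$ vectors $e_k-e_l$. We have $(e_k-e_l)+r=(e_k-e_j)+(e_i-e_l)$, and $r$ itself lies in $\mathcal C_j$.

We now choose $j$. Starting from $(a^0,b^0)=(a,b)$, apply (1) repeatedly with the same index $i$. Step $t$ gives a partner $j_t$ and
$$a^t=a^{t-1}-e_i+e_{j_t},\qquad b^t=b^{t-1}+e_i-e_{j_t}.$$
We can take $\lceil(a_i-b_i)/2\rceil>(n-1)s$ steps. Some partner $j$ therefore occurs at least $s+1$ times. Let $t$ be the time of its $(s+1)$st occurrence, and define $r$ and $\Delta$ with this $j$. The exchange at time $t$ gives
$$a_j+s<b_j-s,\qquad\Delta(a^{t-1})\le\Delta(b^t).$$

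The earlier steps with other partners add up to some $v\in\mathcal C_j$, so that
$$x-a^{t-1}=(x-a)+sr+v,\qquad b^t-(x'+r)=(b-x')+sr+v.$$
Both vectors lie in $\mathcal C_j$ by (9). Hence
$$\Delta(x)\le\Delta(a^{t-1})\le\Delta(b^t)\le\Delta(x'+r),$$
which is (7). □

**Lemma 3.5** *There is a $\delta=O(n^6\ln\sigma/\sigma^2)$ such that, for all $m,h\in\mathbb R^n$,*
$$F(m+h)+F(m-h)\le2F(m)+\delta.$$

**Proof:** Fix $m$, and define
$$P(h)=F(m+h)+F(m-h),\qquad\psi(h)=\frac1{\sigma^2}\sum_k\frac{h_k^2}{1+h_k^2}.$$
Since $B$ is finite, $P(h)\to-\infty$ as $|h|\to\infty$. Let $h$ maximize $P-\psi$, and put $d=\|h\|_\infty$. We claim that
$$d<28\,n^2\sigma\sqrt{\ln\sigma}.\tag{10}$$

Suppose not. Both functions are even, so we may assume $h_i=d$ for some $i$. Put $y^\pm=m\pm h$. Stationarity and (4) give
$$\bar x_k(y^+)-\bar x_k(y^-)=2h_k+\frac{2h_k}{(1+h_k^2)^2}\qquad\text{for every }k.\tag{11}$$
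The last term has the sign of $h_k$ and absolute value at most 1.

Put $\rho=d/(2n)$ and $s=\lceil\rho\rceil+1$. Let $B^\pm$ be the set of points of $B$ within $\ell_1$ distance $\rho$ of $\bar x(y^\pm)$. Write $d=4n^2\sigma u$, so that $u\ge7\sqrt{\ln\sigma}$. By (5) and a union bound,
$$\mu_{y^\pm}(B^\pm)\ge1-\tau,\qquad\tau=3ne^{-u^2}.$$
Since $\sigma\ge n\ge2$, we have $e^{u^2/2}\ge u^3$ and $e^{u^2/2}\ge\sigma^{24}>768\,n^7\sigma^5$. Multiplying these inequalities gives
$$4\tau<\sigma^{-2}d^{-3}.\tag{12}$$
In particular $\tau<1/4$, so we can choose $a\in B^+$ and $b\in B^-$.

By (11) and $d\ge4n$,
$$a_i-b_i\ge2d-2\rho>2(n-1)s.$$
Let $j$ and $r=e_i-e_j$ be given by Lemma 3.4. The sets $B^\pm$ have $\ell_1$ diameter at most $2s$, so (7) holds on all of $B^+\times B^-$. Translating the summation variables, we get
$$\begin{aligned}Z(y^+-r)\,Z(y^-+r)&=\sum_{x,x'\in\mathbb Z^n}\exp\Big(\nu(x-r)+\nu(x'+r)-\frac{|x-y^+|^2+|x'-y^-|^2}{2\sigma^2}\Big)\\&\ge(1-2\tau)\,Z(y^+)\,Z(y^-).\end{aligned}$$
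Thus $P(h-r)\ge P(h)-4\tau$.

We also have $\bar x_j(y^+)-\bar x_j(y^-)<-2s+2\rho\le-2$. By (11), $h_j<-1/2$, so $|h_j+1|\le|h_j|$. Therefore
$$\psi(h)-\psi(h-r)\ge\frac{2d-1}{\sigma^2(1+d^2)(1+(d-1)^2)}\ge\sigma^{-2}d^{-3}.$$
By (12), $P-\psi$ is larger at $h-r$ than at $h$. This contradiction proves (10).

It follows that $\|h\|_1=O(n^3\sigma\sqrt{\ln\sigma})$, and (6) gives
$$P(h)-P(0)=\int_{-1}^1(1-|t|)\,h^{\mathsf T}\nabla^2F(m+th)\,h\,dt\le O\Big(\frac{n^6\ln\sigma}{\sigma^2}\Big).$$
Finally, $0\le\psi\le n/\sigma^2$, so every $h'$ satisfies $P(h')\le P(h)+n/\sigma^2$. □

**Proof of Theorem 2.1:** What remains is the classical stability argument for approximately concave functions [10, 14]. Fix $y,y'$, and let $D$ be the maximum over $t\in[0,1]$ of
$$(1-t)F(y)+tF(y')-F((1-t)y+ty').$$
By symmetry we may assume it is attained at some $t\le1/2$. Lemma 3.5, applied to the points with parameters $0,t,2t$, gives $D\le D/2+\delta/2$. Hence $D\le\delta$.

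Grouping points in a balanced binary tree, we see that Jensen's inequality holds for $F$ and any $n+2$ points with error at most $\delta\lceil\log_2(n+2)\rceil$. Let $\widehat F$ be the least concave majorant of $F$. By Carathéodory's theorem in $\mathbb R^{n+1}$, combinations of $n+2$ points suffice to define it. Thus
$$\widehat F\le F+\delta\lceil\log_2(n+2)\rceil,$$
and $\sigma\ge n$ gives the stated bound. □

## 4 Approximate Sampler

Fix $\sigma=c_3n^3\ln n$, with $c_3$ so large that $\sigma\ge n$ and Theorem 2.1 gives
$$F\le\widehat F\le F+1.\tag{13}$$
Put $c_2=c_3^{-2}$. The hypothesis of Theorem 2.2 then reads $\beta n\sigma^2\le1$.

We first sample a real point $y$, and then an integer point given $y$. Auxiliary Gaussian variables are a familiar device; see [5, 20]. Here it is (13) that makes the first stage tractable.

### 4.1 The Integer Point

Put $\nu^*(p)=\max_{x\in B}\{\nu(x)+p\cdot x\}$ and
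$$\Phi(y)=\min_{p\in\mathbb R^n}\Big\{\nu^*(p)-p\cdot y+\frac{\sigma^2}2|p|^2\Big\}.$$
The function $\Phi$ is concave. By (M3) we can compute $\nu^*$ and a subgradient of it. The ellipsoid method [13] then evaluates $\Phi$ with exponentially small error in polynomial time.

**Lemma 4.1** *For every $y$,*
$$\Phi(y)-1\le F(y)\le\Phi(y)+n\ln(4\sigma).$$
*If $x^\circ$ is a most likely point of $\mu_y$, then for all $t\ge0$,*
$$\mu_y\big(|x-x^\circ|>t+2\sigma\big)\le e\,(5\sigma)^ne^{-t^2/(4\sigma^2)}.$$

**Proof:** Let $p$ attain the minimum, and put $\hat x=y-\sigma^2p$. Completing the square gives
$$\nu(x)-\frac{|x-y|^2}{2\sigma^2}\le\Phi(y)-\frac{|x-\hat x|^2}{2\sigma^2},\tag{14}$$
with equality when $x$ maximizes $\nu(x)+p\cdot x$. Summing the exponentials over $x$ proves the upper bound on $F$.

Optimality of $p$ says that $\hat x$ is in the convex hull of these maximizers. By (M2), one of them is within distance $\sqrt n$ of $\hat x$. So the largest summand of $Z(y)$ is at least $e^{\Phi(y)-1}$, which proves the lower bound. By (14), it also follows that $|x^\circ-\hat x|\le2\sigma$. For the tail bound, use (14) on the set $|x-\hat x|>t$, together with $\sum_{x\in\mathbb Z^n}e^{-|x-\hat x|^2/(4\sigma^2)}\le(5\sigma)^n$. □

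**Lemma 4.2** *In time polynomial in $n$, $\ln K$ and $\varepsilon^{-1}$, we can sample from $\mu_y$ within total variation distance $\varepsilon$. In the same time we can compute $F(y)$ within additive error $\varepsilon$, with probability at least $1-\varepsilon$.*

**Proof:** Find $x^\circ$ by (M1) and (M3). By Lemma 4.1, all but $\varepsilon/4$ of the mass lies in a box $\|x-x^\circ\|_\infty\le\rho$, where $\rho$ is a polynomially bounded integer. Restrict $\mu_y$ to this box.

We encode coordinates by subsets, as in [8, 18]. Put
$$b=\lceil2\sigma^2\rceil,\qquad M=2b+2\rho,\qquad k_i=x_i-x_i^\circ+b+\rho.$$
Then $b\le k_i\le M-b$. On this range, the second difference of $-\ln\binom Mk$ is at most $1/k+1/(M-k)\le\sigma^{-2}$. By (M1), the function
$$\omega(k)=\nu(x)-\frac{|x-y|^2}{2\sigma^2}-\sum_i\ln\binom M{k_i}$$
is M-concave.

Take $n$ disjoint blocks of $M$ elements. Give weight $e^{\omega(k)}$ to each subset that has $k_i$ elements in block $i$ for every $i$. The block counts of a random subset then yield the restricted law $\mu_y$.

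The logarithm of this weight satisfies (1) on incidence vectors. To see this, consider an element of block $i$ that lies in the first subset but not the second. If the first subset has the larger count in block $i$, use (1) for $\omega$. Otherwise exchange within block $i$.

By Theorem 3.1, the generating polynomial of the subsets is homogeneous and strongly log-concave. For such a distribution on subsets of size $d$, the down-up walk reaches total variation distance $\varepsilon$ within $\lceil d\ln(1/(\varepsilon p_0))\rceil$ steps, where $p_0$ is the probability of the initial subset [1, Theorem 1.1]. A subset encoding $x^\circ$ has $p_0\ge(2\rho+1)^{-n}2^{-nM}$, and $d\le nM$. This gives the sampler.

The same construction works on every smaller box that meets $B$, starting from a most likely point of that box. To estimate $Z(y)$, repeatedly halve the range of a coordinate and keep a half that contains at least half of a batch of samples. Estimate its conditional probability from fresh samples. When one point remains, divide its weight by the product of the estimates. This is the standard reduction of [15], and polynomially many samples suffice. □

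### 4.2 The Real Point

We use the following form of the result of Applegate and Kannan.

**Theorem 4.3** ([2]) *Divide a cube in $\mathbb R^n$ into $q^n$ congruent cubical cells. Let $u$ be a concave Lipschitz function on the cube, whose Lipschitz constant times the diameter of a cell is at most 1. The lazy nearest-neighbor Metropolis walk on the cell centers, with weights $e^u$, has inverse spectral gap polynomial in $n$ and $q$.*

Our density is only nearly log-concave, and it may fall steeply at the boundary of its bulk. The next lemma handles this by a penalty, in the manner of [2].

**Lemma 4.4** *Let $S$ be a convex body that contains the unit ball and lies in the ball of radius $R$, both centered at $0$. Let $g:S\to[-L,0]$ be continuous, with $g\le\hat g\le g+1$ for some concave $\hat g$. Then the density proportional to $e^g$ on $S$ can be sampled within total variation distance $\varepsilon$ in time polynomial in $n,R,L,\varepsilon^{-1}$. It suffices to evaluate $g$ and the gauge $\gamma$ of $S$ with inverse polynomial error and failure probability.*

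**Proof:** We obtain error $O(\varepsilon)$ for $\varepsilon\le1/6$, which is enough. Put $\theta=\varepsilon/(n+L+1)$. Concavity gives $\hat g((1-3\theta)y)\ge\hat g(y)-3\theta(L+1)$ on $S$. By a change of variables, the shell $S\setminus(1-3\theta)S$ carries an $O(\varepsilon)$ fraction of the mass of $e^{\hat g}$, and hence of $e^g$.

Every point of $(1-\theta)S$ is the center of a ball of radius $\theta$ in $S$. So $\hat g$ is Lipschitz on $(1-\theta)S$ with constant $L_1=(L+1)/\theta$. For a parameter $\Lambda$ chosen below, define
$$u(y)=\sup_{z\in(1-\theta)S}\{\hat g(z)-L_1|y-z|\}-\Lambda\,(\gamma(y)-1+3\theta)_+ .$$
This function is concave and $(L_1+\Lambda)$-Lipschitz, and $u\le1$. Outside $(1-2\theta)S$ we have $u\le1-\Lambda\theta$.

Put $g_1=g-\Lambda(\gamma-1+3\theta)_+$ on $(1-\theta)S$, and $g_1=u$ elsewhere. Then $u-1\le g_1\le u$.

Consider the following ideal procedure. Divide $[-R,R]^n$ into $q^n$ cells, where $q$ is the least odd integer that is at least $2R\sqrt n\,(L_1+\Lambda)$. Run the Metropolis walk with weights $e^{g_1}$ from the center $0$. Its weights are within a factor $e$ of $e^u$, so its spectral gap is within a constant factor of the gap in Theorem 4.3. The initial state has stationary probability at least $p_0=q^{-n}e^{-L-1}$. Hence the walk mixes in a number $T$ of steps that is polynomial in $n,q,L$ and $\ln\varepsilon^{-1}$.

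At the final center $z$, choose $y$ uniformly in its cell. Accept it with probability $e^{g_1(y)-g_1(z)-2}$, which lies in $[e^{-4},1]$, and otherwise restart. The output is within $O(\varepsilon)$ of the density proportional to $e^{g_1}$ on the cube.

The cells not contained in $(1-2\theta)S$ have total stationary probability at most $q^ne^{2+L-\Lambda\theta}$. At each time, the law of the walk is at most $1/p_0$ times the stationary law. So one run visits such a cell with probability at most
$$Tq^{2n}e^{2L+3-\Lambda\theta}.$$
Since $\ln q$ and $\ln T$ grow only logarithmically in $\Lambda$, a polynomially bounded $\Lambda$ makes this less than $\varepsilon$. Such a $\Lambda$ can also be chosen so that the mass of $e^{g_1}$ outside $(1-\theta)S$ is an $O(\varepsilon)$ fraction of the total.

On $(1-3\theta)S$ we have $g_1=g$, and on the rest of $(1-\theta)S$ we have $g_1\le g$. The ideal output is therefore within $O(\varepsilon)$ of the desired law.

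The actual procedure computes $\gamma$ within $\theta/2$ at worst, and rejects any point whose computed gauge exceeds $1-3\theta/2$. All other points lie in $(1-\theta)S$, where $g_1$ is given by $g$ and $\gamma$. With exact values of $g_1$, it agrees with the ideal procedure until the latter visits one of the cells just considered. An additive error $\varepsilon'$ in $g_1$ changes each acceptance probability by $O(\varepsilon')$. Taking $\varepsilon'$ and the failure probability of order $\varepsilon/T$ completes the proof. □

### 4.3 The Algorithm

Define
$$W(y)=\max_{w\in\mathbb R^n}\Big\{V(y+w)-\frac{|w|^2}{2\sigma^2}\Big\}.$$
This function is convex, being a maximum of convex functions. Since $\beta\sigma^2\le1/2$, the maximizer is the fixed point of the contraction $w\mapsto\sigma^2\nabla V(y+w)$. So $W$ can be evaluated with exponentially small error. Put
$$z(x,y)=y-x+\sigma^2\nabla V(x),\qquad\Gamma(x,y)=W(y)-V(x)+\frac{|y-x|^2-|z(x,y)|^2}{2\sigma^2}.$$

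**Algorithm 1**

- **Step 1.** Generate $y$ with density proportional to $e^{F(y)-W(y)}$.
- **Step 2.** Generate $x$ according to $\mu_y$.
- **Step 3.** If $|z(x,y)|^2\le2n\sigma^2$, return $x$ with probability $e^{\Gamma(x,y)-2}$. If $x$ is not returned, go to Step 1.

**Lemma 4.5** *If its steps are performed exactly, Algorithm 1 returns a sample of $\pi$. Each trial succeeds with probability at least $e^{-2}/2$.*

**Proof:** Write $z=z(x,y)$, and substitute $y+w=x+v$ in the definition of $W$. This gives
$$\Gamma(x,y)=\max_v\Big\{V(x+v)-V(x)-\nabla V(x)\cdot v-\frac{|v-z|^2}{2\sigma^2}\Big\}.$$
The sum of the first three terms lies between $0$ and $\beta|v|^2/2$. Therefore
$$0\le\Gamma(x,y)\le\frac{\beta|z|^2}{2(1-\beta\sigma^2)}\le\beta|z|^2.$$
In particular $\Gamma\le2$ when $|z|^2\le2n\sigma^2$, so Step 3 is well defined.

After Step 2, the pair $(x,y)$ has density proportional to
$$\exp\Big(\nu(x)-W(y)-\frac{|x-y|^2}{2\sigma^2}\Big)=e^{\nu(x)-V(x)}\,e^{-|z|^2/(2\sigma^2)}\,e^{-\Gamma(x,y)}.$$
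Step 3 cancels the last factor. For fixed $x$, the map $y\mapsto z$ is a translation. The remaining integral over $y$ is thus independent of $x$, and the output has law $\pi$.

Since $\Gamma\ge0$, the total mass before Step 3 is at most $C(2\pi\sigma^2)^{n/2}$. The ball $|z|^2\le2n\sigma^2$ holds at least half of the Gaussian mass, by Markov's inequality. This gives the success probability. □

**Proof of Theorem 2.2:** Step 2 is provided by Lemma 4.2. For Step 1, consider the convex function $E=W-\Phi$, which we can evaluate with exponentially small error. We have
$$W(y)\ge V(y)\ge-H-H|y|,\qquad-\Phi(y)\ge-H-1+\frac{(|y|-K)_+^2}{2\sigma^2}-n\ln(4\sigma)-n\ln(K+1).$$
The second bound follows from Lemma 4.1 and $|B|\le(K+1)^n$. Also, $|E(y)|$ is bounded by a polynomial in $n,K,H$ and $|y|$.

The ellipsoid method therefore finds a point $y_0$ with $E(y_0)\le\min E+1$. Put
$$L_0=2+2n\ln(8\sigma)+2\ln\varepsilon^{-1},\qquad S=\{y\mid E(y)\le E(y_0)+L_0\}.$$
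The body $S$ lies between two balls about $y_0$ whose radii have polynomially bounded logarithms, and we have a weak membership oracle for it. The rounding algorithm of [13, Section 4.6] finds affine coordinates in which $S$ satisfies the hypothesis of Lemma 4.4, with $R=O(n^{3/2})$. Its gauge is evaluated by bisection.

Next we bound the mass outside $S$. For this estimate, normalize $E$ to have minimum $0$ at the origin. Then $E(y)/2\ge E(y/2)$, and so
$$\int_{S^c}e^{-E}\le e^{-L_0/2}\int e^{-E/2}\le2^ne^{-L_0/2}\int e^{-E}.$$
By Lemma 4.1, the density of Step 1 has mass at most $e(8\sigma)^ne^{-L_0/2}=\varepsilon$ outside $S$.

On $S$, Lemma 4.1 shows that
$$g=F-W+E(y_0)-1-n\ln(4\sigma)$$
takes values in $[-L,0]$, where $L=L_0+2+n\ln(4\sigma)$. Replacing $F$ by $\widehat F$ gives a concave function $\hat g$, and (13) gives $g\le\hat g\le g+1$. Lemma 4.2 evaluates $g$. Hence Lemma 4.4 performs Step 1 within total variation distance $O(\varepsilon)$.

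By Lemma 4.5, the expected number of trials is bounded, so the total error is $O(\varepsilon)$. We stop after $O(\ln\varepsilon^{-1})$ trials and return the given point of $B$ if none has succeeded. Rescaling $\varepsilon$ proves part (1).

For part (2), use the halving procedure from the proof of Lemma 4.2, now with the sampler for $\pi$. There are at most $n\lceil\log_2(K+1)\rceil$ halvings. Each restricts $\nu$ to a box, which preserves M-concavity, and an earlier sample supplies a point of the new domain. The function $V$ is unchanged. Part (1) thus applies at every stage. □

### 4.4 Necessity of the Smoothness Condition

**Proposition 4.6** *Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm estimates $C$ within a factor 2 for all convex $n^{-1+\eta}$-smooth $V$. This holds even if $\nu=0$ on $B$ and $B$ is the intersection of $\Xi$ with a box.*

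**Proof:** We reduce from Exact Cover: given $A\in\{0,1\}^{k\times k}$, decide whether $At=\mathbf 1$ for some $t\in\{0,1\}^k$. We may assume that $k$ is large.

Take $k$ blocks of $m$ coordinates, each ranging over the integers in $[-m,m]$. A translation and one slack coordinate put this domain in the required form, with $n=km+1$. Let $t_l$ be the mean of block $l$. Put $\lambda=k^4/m$ and $\varphi(s)=s^2+\pi^{-2}\sin^2(\pi s)$, and define
$$V(x)=\lambda\sum_l\sum_{i\in\text{block }l}\varphi(x_i-t_l)+\lambda m\Big(\frac{|At-\mathbf 1|^2}{k^2}+\operatorname{dist}(t,[0,1]^k)^2\Big).$$
Since $0\le\varphi''\le4$ and $\|A\|\le k$, the function $V$ is convex and $8\lambda$-smooth. If $m$ is a large enough fixed power of $k$, then $8\lambda\le n^{-1+\eta}$.

At integer points,
$$V(x)=\lambda\sum_l\sum_{i\in\text{block }l}(x_i-t_l)^2+k^4U(t),$$
where
$$U(t)=\sum_l\frac{\sin^2(\pi t_l)}{\pi^2}+\frac{|At-\mathbf 1|^2}{k^2}+\operatorname{dist}(t,[0,1]^k)^2.$$
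The function $U$ vanishes at solutions. If there is no solution, then $U\ge1/(12k^2)$ everywhere. The first term gives this bound when $t$ is at distance at least $1/(2k)$ from $\mathbb Z^k$, and one of the other two gives it otherwise.

Let $\Theta=\sum_ve^{-\lambda|v|^2}$, summed over $v\in\mathbb Z^m$ with zero sum. By Poisson summation, no translate of this lattice has a larger Gaussian sum. Consequently each coordinate of the corresponding discrete Gaussian exceeds $m-1$ in absolute value with probability at most $2e^{-\lambda m^2}$. It follows that
$$C\ge(\Theta/2)^k\ \text{ if there is a solution},\qquad C\le(2m^2+1)^k\Theta^ke^{-k^2/12}\ \text{ otherwise}.$$
Dynamic programming computes $\Theta$ within a factor 2. For large $k$, an estimate of $C$ therefore separates the two cases. □

## 5 Concluding Remarks

We have shown that an M-concave weight on polymatroid bases is nearly log-concave at a scale polynomial in the dimension, whatever the rank. This allows any convex potential of inverse polynomial curvature to be added without losing polynomial time sampling.

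The exponent of the admissible curvature lies between 1 and 7, under the assumption of Proposition 4.6, and we have not determined it. A version of Theorem 2.1 with $\sigma$ polylogarithmic in $n$ and $K$ would close this gap up to polylogarithmic factors.

Our algorithm has a running time of high degree and is polynomial in $\varepsilon^{-1}$. It would be useful to have a single Markov chain on $B$, or a perfect sampler, for the same class. We also do not know whether Theorem 2.1 holds for the sum of two M-concave functions. That case includes polymatroid intersections and contingency tables with any number of rows.
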